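# Limits of Efficient Information Collection on Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how far a sampling policy can get ahead of simpler competitors when learning the best tool for each of many tasks. Performances have zero-mean Gaussian priors, independent across tools, with variances at most one and arbitrary covariance across tasks. We give the competitor $k$ times the budget and measure the lead in average Bayes opportunity cost. For a fixed number of tools, we find the order of the largest lead over all budgets and instances. It is $\Theta(k^{-2})$ against the best non-sequential design. It is $\Theta(k^{-1/2})$ against the best policy that sees only posterior means and variances, and in this worst-case sense no such policy improves on the order achieved by random sampling. The REVI policy of Pearce and Branke attains both orders, so no policy can improve on them, and its lead over their NEVI and EVI policies can stay constant for every $k$. The lower bounds use constructed covariance matrices, and the $k^{-1/2}$ bound uses exponentially many tasks.

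*Keywords:* Information Collection, Ranking and Selection, Gaussian Processes, Adaptivity Gap, Lower Bounds

## 1. Introduction

We study the problem, posed by Pearce and Branke (2017), of spending $N$ samples on (task, tool) pairs in order to choose a good tool for every task. They propose three myopic policies. REVI scores a sample by its effect on all tasks and needs the full covariance matrices. NEVI and EVI score it by its effect on the sampled task and need only the diagonals. In their experiments REVI matched a Latin Hypercube design with up to 67% fewer samples, and it was ahead of NEVI and EVI, most visibly on clustered tasks.

REVI thus draws on two resources: it reacts to observations, and it reads the covariance of tasks it has not yet sampled. We ask how much each can be worth to any policy. We give a competitor that lacks one of them $kN$ samples and ask how far behind it can still be. With $A$ tools, zero-mean priors of variance at most one, and task weights summing to one, there are three answers.

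1. *Without the covariance.* For any rule that sees only posterior means and variances, there is an instance on which REVI leads it by a constant times $(Ak)^{-1/2}$. No policy ever leads random sampling by more than $(A/k)^{1/2}$, when $A$ divides $kN$.

2. *Without the observations.* For any instance and any policy, some design fixed in advance trails the policy by at most $3A2^A\ln^2(2A)/k^2$. For $k\ge2^{A-5}$, REVI attains this bound up to a factor polynomial in $A$, on a noise-free instance whose tools have different priors.

3. *NEVI and EVI themselves* can trail REVI by a constant, however large $k$ is.

For fixed $A$, coming within $\varepsilon$ of the optimal policy therefore costs a worst-case budget factor of order $\varepsilon^{-1/2}$ without the observations, and of order $\varepsilon^{-2}$ without the covariance. In the worst case, the simplification behind NEVI and EVI gives up the more valuable resource.

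Section 2 reviews related work and Section 3 defines the problem. Section 4 presents two designs that limit the lead of every policy, and Section 5 constructs instances on which REVI reaches those limits. Section 6 concludes. Formal proofs are in the appendix.

## 2. Related Work

REVI is a Knowledge Gradient policy in the sense of Frazier et al. (2008, 2009). Pearce and Branke (2017) establish its myopic optimality and consistency, and report a bound on its suboptimality at equal budget. Ding et al. (2022) prove consistency for continuous covariates, and Bect et al. (2019) do so for a broad class of myopic Gaussian process designs. Mussmann (2026) bounds the approximation ratio of myopic design for regression risk. These results concern particular policies, whereas ours concern whole classes.

Adaptive and non-adaptive strategies have been compared in best arm identification (Jamieson et al., 2013) and, with enlarged budgets, in stochastic probing (Goel et al., 2010). The idea of building a design by simulating an adaptive policy is taken from Gupta et al. (2016). Bradac et al. (2019) use it to obtain a sharp factor of two for monotone submodular objectives with independent outcomes. Our outcomes are correlated and the value of information is not submodular, so we pool $k$ simulations and analyse them differently. A quadratic gain from sequential sampling is familiar from the Bayes test of a single normal mean (Chernoff, 1961).

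Policies that read only the diagonal and the sampled columns of a matrix also arise in Nyström approximation. Chen et al. (2025) analyse random pivoting in that model and show that outliers derail greedy pivoting. Our proof for random sampling follows their analysis of the expected residual matrix, and our example for NEVI and EVI uses the same outlier effect. Our equicorrelated clusters resemble the example of Deshpande and Vempala (2006), whose benchmark is the best low-rank approximation. Here the benchmark is a policy restricted to the same samples, so the useful samples must exist and yet be impossible to find. We hide them using rotational invariance, a standard device in query lower bounds (e.g., Simchowitz et al., 2018). Hidden blocks, which we use for a smaller example, appear in Musco and Woodruff (2017).

To our knowledge, neither of the orders $k^{-2}$ and $k^{-1/2}$ was previously known for this problem.

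## 3. Problem Definition

An *instance* has $M$ tasks, with positive weights $w_i$ summing to one, and $A\ge2$ tools. The performance vectors $\theta_a\sim\mathcal N(0,\Sigma_a^0)$ are independent across tools. Each $\Sigma^0_a$ is an arbitrary positive semidefinite matrix with diagonal at most one. Sampling $(i,a)$ returns $\theta_{i,a}$ plus independent Gaussian noise of known variance $\sigma_a^2\ge0$.

Let $\mu_a^n$ and $\Sigma_a^n$ be the posterior mean and covariance after $n$ samples. Sampling $(i,a)$ gives
$$\mu_a^{n+1}=\mu_a^n+\tilde\sigma^n(i,a)Z,\qquad \Sigma_a^{n+1}=\Sigma_a^n-\tilde\sigma^n(i,a)\tilde\sigma^n(i,a)^\top,\qquad \tilde\sigma^n(i,a)=\frac{\Sigma_a^ne_i}{\sqrt{\Sigma^n_{ii,a}+\sigma_a^2}}.$$
Here $Z$ is standard normal and independent of the past, and $0/0=0$.

At the end, each task is given the tool with the highest posterior mean. The *value* of a possibly randomized policy $\pi$ with budget $N$ is
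$$V_N(\pi)=\mathbb E\sum_iw_i\max_a\mu^N_{i,a}\ \ge0 .$$
Its Bayes opportunity cost is $\mathbb E\sum_iw_i\max_a\theta_{i,a}-V_N(\pi)$. For an integer $k\ge1$, the *lead* of $\pi$ over a competitor $\pi'$ is $V_N(\pi)-V_{kN}(\pi')$, which is also the difference in opportunity cost.

Let $h(\Delta,s)=\mathbb E(sZ-\Delta)^+$. This function is jointly convex, nonincreasing in $\Delta$, even in $s$ and nondecreasing in $|s|$. With $\Delta^n_{j,a}=|\mu^n_{j,a}-\max_{b\ne a}\mu^n_{j,b}|$, the three policies maximize the indices
$$\mathrm{REVI}^n(i,a)=\sum_jw_jh\big(\Delta^n_{j,a},\tilde\sigma^n_j(i,a)\big),$$
$$\mathrm{NEVI}^n(i,a)=w_ih\big(\Delta^n_{i,a},\tilde\sigma_i^n(i,a)\big),\qquad \mathrm{EVI}^n(i,a)=w_ih\big(\Delta^n_{i,a},(\Sigma^n_{ii,a})^{1/2}\big).$$
They start from the prior, with no initial design, and break ties arbitrarily. The REVI index is the expected one-step gain in value, so
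$$V_N(\mathrm{REVI})=\sum_{n<N}\mathbb E\max_{i,a}\mathrm{REVI}^n(i,a).\tag{1}$$

We consider two classes of competitors.

A *fixed design* chooses all its samples before seeing any observation. It may depend on the whole instance.

A *diagonal policy* is a possibly randomized sequential rule, defined for every $M$. It is told the weights, the prior and noise variances, and its budget. When it samples task $i$, it receives the observation and column $i$ of every $\Sigma_a^0$. It receives nothing else, and in particular no task features. This information determines all posterior means and variances, so the class contains NEVI, EVI and every other rule based on the history of those quantities.

## 4. Methodologies

We first set up a vector representation and then describe two simple designs, neither of which can be left far behind.

Write $\theta_{i,a}=\langle v_{i,a},\xi_a\rangle$, where $\|v_{i,a}\|\le1$ and the $\xi_a$ are independent standard Gaussian vectors. The posterior of $\xi_a$ is $\mathcal N(\bar\xi_a,C_a)$, with $0\preceq C_a\preceq I$. A sample with vector $v$ subtracts
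$$C_avv^\top C_a/(v^\top C_av+\sigma_a^2)$$
from $C_a$. This matrix has trace at most $1/(1+\sigma_a^2)$, because $\|C_av\|^2\le v^\top C_av\le1$. Hence, after at most $N$ samples of any policy,
$$\sum_a(1+\sigma_a^2)\operatorname{tr}(I-C_a)\le N,\qquad \mathbb E\|\bar\xi_a\|^2=\mathbb E\operatorname{tr}(I-C_a).\tag{2}$$

### 4.1. Random Sampling, RS

RS applies each tool to $n$ tasks drawn independently with probabilities $w_i$. It is a diagonal policy that uses no information beyond the weights. By (2), the mapping learned by any policy is a linear rule with expected squared norm at most $N$, and random samples suffice to compete with such a rule.

**Theorem 4.1.** *For every instance and every policy $\pi$,*
$$V_N(\pi)-V_{An}(\mathrm{RS})\le\sqrt{N/n}.$$
*In particular, the lead over RS is at most $\sqrt{A/k}$ when $A$ divides $kN$.*

### 4.2. Pooled Design, PD

Given a policy $\pi$, simulate it $k$ times with budget $N$, each time on fresh performances drawn from the prior. PD is the list of all $kN$ pairs that these runs sample. It uses no real observations.

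Posterior variances depend only on where the samples are taken. At every (task, tool) pair, PD is therefore at least as precise as the best of the $k$ runs. Another run of $\pi$ is more precise there with probability at most $1/(k+1)$, which gives a bound of order $1/k$. But PD usually exceeds the precision of $\pi$, and for zero-mean priors this surplus cancels the first-order term.

**Theorem 4.2.** *For every instance and every policy $\pi$,*
$$V_N(\pi)-V_{kN}(\mathrm{PD})\le\min\left\{\frac{A}{2(k+1)},\ \frac{3A2^A\ln^2(2A)}{k^2}\right\}.$$
*The same bound holds for some deterministic fixed design with $kN$ samples.*

## 5. Worst-Case Instances

### 5.1. Instances for Diagonal Policies

Suppose the tasks form clusters, and each task has a small loading $\rho$ on a common factor of its cluster. Sampling one of these tasks moves the predictions for the others by about $\rho^2$. Sampling an outlying task that measures the factor itself moves them by about $\rho$. REVI reads the covariance and obtains a gain of the larger order. We add so many random outliers that a diagonal policy cannot tell the useful ones from the rest.

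**Theorem 5.1.** *Let $A\ge2$, $N,k\ge1$, $\sigma\in[0,1]$ and $\rho\in(0,1)$. For every diagonal policy $\pi$ there is an instance on which*
$$V_N(\mathrm{REVI})\ge\rho/120,\qquad V_{kN}(\pi)\le\rho^2\sqrt{Ak}.$$
*The instance has equal weights and unit prior variances, and all tools have the same covariance matrix and noise variance $\sigma^2$. Some fixed design with $N$ samples also has value at least $\rho/120$ on it.*

Taking $\rho=1/(240\sqrt{Ak})$ gives a lead of at least $1/(57600\sqrt{Ak})$. We have not optimized the constants. Letting $\rho\to0$ shows that no diagonal policy is guaranteed any fixed fraction of the value of REVI, whatever $k$ is.

The number of tasks in Theorem 5.1 is exponential in a polynomial of $N$, $k$, $A$ and $1/\rho$. Small instances already keep diagonal policies from the $k^{-2}$ rate of fixed designs, and NEVI and EVI fail on very simple instances.

**Proposition 5.2.** *Let $A\ge2$, $N,k\ge1$ and $\sigma\in[0,1]$. Consider instances with identical tools, unit prior variances and noise variance $\sigma^2$, in which any two tasks are either independent or identical.*

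*(a) For every diagonal policy there is such an instance, with equal weights and $M\le625Ak^2N$, on which REVI leads it by at least $1/(200k\sqrt A)$.*

*(b) There is such an instance on which REVI leads both NEVI and EVI by at least $1/4$.*

### 5.2. Instances for Fixed Designs

Suppose tools $2,\dots,A$ can be learned cheaply, while tool 1 has a small prior variance and must be learned task by task. Tool 1 then matters only where the best other tool has performance near zero. REVI finds those tasks first, whereas a fixed design has to guess them.

**Theorem 5.3.** *Let $A\ge2$ and let $k\ge2^{A-5}$ be a positive integer. There are a budget $N$ and a noise-free instance, with equal weights and tool-dependent priors, on which REVI leads every fixed design by at least $10^{-6}\,2^A/(Ak^2)$.*

So both the rate $k^{-2}$ and the factor $2^A$ in Theorem 4.2 are necessary.

### 5.3. Results

Table 1 collects the bounds. In each row the lower bound is attained by REVI, and the upper bound holds for every policy, including the Bayes-optimal one.

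*Table 1: Worst case over budgets and instances, for a fixed number of tools.*

| Competitor with $kN$ samples | Largest lead of a policy with $N$ samples | Factor $k$ that guarantees a lead of at most $\varepsilon$ |
|---|---|---|
| NEVI or EVI | $\Theta(1)$ | none, for $\varepsilon<1/4$ |
| Best diagonal policy | $\Theta(k^{-1/2})$ | $\Theta(\varepsilon^{-2})$ |
| Best fixed design | $\Theta(k^{-2})$ | $\Theta(\varepsilon^{-1/2})$ |

## 6. Conclusion and Future Work

We have found the order of the largest advantage that any policy can have over fixed designs and over diagonal policies, for zero-mean Gaussian priors and a fixed number of tools. REVI already attains both. Changing the index of NEVI or EVI cannot improve on the worst-case order of random sampling, whereas a design computed in advance from the covariance does much better.

These are worst-case statements. They do not say that REVI is close to optimal on every instance, or that NEVI performs badly on the benchmarks of Pearce and Branke (2017). It remains open what diagonal policies can guarantee for the squared exponential kernel, or with polynomially many tasks. A factor of order $A$ also remains between Theorems 4.1 and 5.1.

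## Appendix

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function.

### A. Proof of Theorem 4.1

Run $\pi$ and RS on the same $\xi_1,\dots,\xi_A$, with independent noise and randomization. Let $\bar\xi_a$ be the final posterior means of $\pi$, and let $S(i)$ be the tool it chooses for task $i$. Let $\hat\xi_{a,t}$ and $R_{a,t}$ be the posterior mean and covariance of RS after $t$ samples of tool $a$. Put
$$\bar R_{a,t}=\mathbb ER_{a,t},\qquad \Gamma_a=\sum_iw_iv_{i,a}v_{i,a}^\top .$$

The covariance update gives
$$\mathbb E[R_{a,t}-R_{a,t+1}\mid R_{a,t}]\succeq R_{a,t}\Gamma_aR_{a,t}/(1+\sigma_a^2).$$
For a random symmetric matrix $R$ with mean $\bar R$, we have $\mathbb E[R\Gamma_aR]-\bar R\Gamma_a\bar R=\mathbb E[(R-\bar R)\Gamma_a(R-\bar R)]\succeq0$. Taking expectations and summing over $t$ therefore gives
$$\sum_{t<n}\bar R_{a,t}\Gamma_a\bar R_{a,t}\preceq(1+\sigma_a^2)I.\tag{3}$$

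Given $\xi_a$ and the design of RS, the mean of $\hat\xi_{a,t}$ is $(I-R_{a,t})\xi_a$. Given the history of $\pi$, its mean is thus $(I-\bar R_{a,t})\bar\xi_a$. Value is nondecreasing in the data, so for each $t<n$,
$$V_{An}(\mathrm{RS})\ge\mathbb E\sum_iw_i\langle v_{i,S(i)},\hat\xi_{S(i),t}\rangle=V_N(\pi)-\mathbb E\sum_iw_i\langle v_{i,S(i)},\bar R_{S(i),t}\bar\xi_{S(i)}\rangle .$$
By Cauchy–Schwarz, the square of the last term is at most $\mathbb E\sum_a\bar\xi_a^\top\bar R_{a,t}\Gamma_a\bar R_{a,t}\bar\xi_a$. By (3) and (2), the average of this quantity over $t<n$ is at most $N/n$. ∎

### B. Proof of Theorem 4.2

It suffices to prove the bound for one task $i$, and then to average with the weights. Under $\pi$, put
$$F=\mathbb E\max_a\mu^N_{i,a},\qquad \tau_a=\Sigma^0_{ii,a}-\Sigma^N_{ii,a}\in[0,1],\qquad \psi_a(t)=\mathbb P(\tau_a>t).$$
For $t\in[0,1]^A$, let $G(t)=\mathbb E\max_a\sqrt{t_a}Z_a$, where the $Z_a$ are independent standard normals. This is the value at task $i$ of a fixed design that reduces the variances there by $t$. Inequalities between vectors are coordinatewise.

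**Lemma B.1.** *If $t\le t'$, then $G(t')-G(t)\ge\kappa\sum_a(t_a'-t_a)$, where $\kappa=2^{-A}/5$.*

*Proof.* Let $W=\max_{b\ne a}\sqrt{t_b}Z_b$ and $s=\sqrt{t_a}>0$. Then $G(t)=\mathbb EW^++\mathbb Eh(|W|,s)$, so $\partial G/\partial t_a=\mathbb E\phi(W/s)/(2s)$. The event $|W|\le s$ occurs if one given term of $W$ lies in $[-s,s]$ and the other $A-2$ are nonpositive. Its probability is therefore at least $2s\phi(1)2^{2-A}$. The derivative is at least $\phi(1)^22^{2-A}>\kappa$. ∎

**Lemma B.2.** *For every $q\in[0,1]^A$,*
$$F\le G(q)+\tfrac12\sum_a\sqrt{\psi_a(q_a)\,\mathbb E(\tau_a-q_a)^+}.$$

*Proof.* We use a time change of orthogonal martingales, as in Knight (1971). Generate the $n$th innovation of $\pi$ as $B_n-B_{n-1}$, for a Brownian motion $B$. Define predictable integrands $f_a$ as follows.

- For $n\le N$, if the $n$th sample is $(j,a)$, set $f_a=\tilde\sigma_i^{n-1}(j,a)$ on $(n-1,n]$.
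- Set $f_a=1$ on $(N+a-1,N+a]$.
- Set $f_a=0$ elsewhere.

The $f_a$ are bounded and have disjoint supports. The martingale $X_a(u)=\int_0^uf_a\,dB$ satisfies $X_a(N)=\mu^N_{i,a}$, and its quadratic variation at time $N$ is $\tau_a$. Let $\nu_a\le N+A$ be the first time its quadratic variation reaches $q_a$.

For any $\lambda\in\mathbb R^A$, the martingale $\sum_a\lambda_aX_a(u\wedge\nu_a)$ has total quadratic variation exactly $\sum_a\lambda_a^2q_a$. Its exponential martingale gives
$$\mathbb E\exp\Big(\sum_a\lambda_aX_a(\nu_a)\Big)=\exp\Big(\tfrac12\sum_a\lambda_a^2q_a\Big).$$
Hence the $X_a(\nu_a)$ are independent $\mathcal N(0,q_a)$ variables.

Let $Y_a=X_a(N\vee\nu_a)-X_a(\nu_a)$. Optional stopping and Jensen's inequality give
$$F\le\mathbb E\max_aX_a(N\vee\nu_a)\le G(q)+\sum_a\mathbb EY_a^+ .$$
The variable $Y_a$ has mean zero and second moment $\mathbb E(\tau_a-q_a)^+$, and it vanishes unless $\tau_a>q_a$. Applying Cauchy–Schwarz to $\mathbb EY_a^+=\frac12\mathbb E|Y_a|$ completes the proof. ∎

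Let $T_a$ be the largest value of $\tau_a$ among the $k$ simulated runs. PD contains each run, so it reduces the variances at task $i$ by at least $T$. Its value there is at least $\mathbb EG(T)$.

*The first bound.* Apply Lemma B.2 at each realization $q=T$, and use $\mathbb E(\tau_a-q_a)^+\le\psi_a(q_a)$. By exchangeability, $\mathbb E\psi_a(T_a)\le1/(k+1)$. Hence $F-\mathbb EG(T)\le A/(2(k+1))$.

*The second bound.* Put $p_0=\ln(2A)/k$. If $p_0\ge1$, the first bound is the smaller one, so assume $p_0<1$. Define
$$Q_a(p)=\min\{t\in[0,1]:\psi_a(t)\le p\},\qquad q=Q(p_0),$$
$$x=\sum_a\mathbb E(T_a-q_a)^+,\qquad H=G(q)+\kappa x,\qquad D(p)=G(q)-G(Q(p)).$$

For $t\ge q_a$ we have $\psi_a(t)\le p_0$, so concavity gives
$$\mathbb P(T_a>t)=1-(1-\psi_a(t))^k\ge\frac{\psi_a(t)}{p_0}\big(1-e^{-kp_0}\big)\ge\frac{\psi_a(t)}{2p_0}.$$
Integrating, $\sum_a\mathbb E(\tau_a-q_a)^+\le2p_0x$. For $p\in[p_0,1]$, Lemma B.1 then gives
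$$\sum_a\mathbb E(\tau_a-Q_a(p))^+\le p\sum_a\big(q_a-Q_a(p)\big)+2p_0x\le\frac p\kappa\big(D(p)+2\kappa x\big).$$
Now apply Lemma B.2 at $Q(p)$, then Cauchy–Schwarz over $a$, then the arithmetic–geometric mean inequality:
$$F\le G(q)-D(p)+\sqrt{\big(D(p)+2\kappa x\big)\frac{Ap^2}{4\kappa}}\le H-\frac{D(p)}2+\frac{Ap^2}{8\kappa}.\tag{4}$$

Let $U=\max_a\psi_a(T_a)$, so that $T\ge Q(U)$. Since $\mathbb P(\tau_a<Q_a(p))\le1-p$, we have $\mathbb P(U>p)\le Ae^{-kp}$. Thus $\beta=\mathbb P(U>p_0)\le\frac12$. Also, because $kp_0\ge\ln4$,
$$\mathbb E[U^2;U>p_0]\le\frac{p_0^2}2+\int_{p_0}^\infty2pAe^{-kp}\,dp=\frac{p_0^2}2+\frac{p_0}k+\frac1{k^2}\le\frac74p_0^2 .$$

Lemma B.1 gives $\mathbb EG(T)\ge\mathbb EG(T\wedge q)+\kappa x$, and we have $T\wedge q\ge Q(U\vee p_0)$. Bounding $D(U)$ by (4),
$$\mathbb EG(T)\ge H-\mathbb E[D(U);U>p_0]\ge H-2\beta(H-F)-\frac{7Ap_0^2}{16\kappa}.$$
Finally, (4) at $p=p_0$ says that $F-H\le Ap_0^2/(8\kappa)$. Therefore
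$$F-\mathbb EG(T)\le(1-2\beta)(F-H)+\frac{7Ap_0^2}{16\kappa}\le\frac{9Ap_0^2}{16\kappa}\le3A2^Ap_0^2 .$$

This proves the bound for PD. Some realization of PD has total value at least the average, which gives the deterministic design. ∎

### C. Proof of Theorem 5.1

*Construction.* Let $n=kN$ and $K=8N$. Fix a small $\varepsilon>0$, and put $m=\lceil\varepsilon^{-2}\rceil$ and $r=K(m+1)$. Choose $d>r+n+1$ with $nr/(d-n)\le\varepsilon$.

In $\mathbb R^d$, take orthonormal vectors $g_c$ and $e_{c,j}$ for $c\le K$ and $j\le m$. Call their span $\mathcal R$. The *core vectors* are
$$v_{c,j}=\rho g_c+\sqrt{1-\rho^2}\,e_{c,j}.$$
The *outliers* $z_1,\dots,z_L$ are independent and uniform on the unit sphere. Choose $L$ so large that the following event $\mathcal H$ has probability at least $3/4$: every $g_c$ is within distance $\varepsilon$ of some outlier $z(c)$.

Create one task for each outlier and $J$ tasks for each core vector. Give all tasks equal weight, and choose $J$ so large that the outliers have total weight at most $\varepsilon$. For every tool, the prior covariance is the Gram matrix of the task vectors.

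*Step 1: new outliers point in random directions.* Let $P_t$ be the projection onto the span $\mathcal E_t$ of the vectors that $\pi$ samples in its first $t$ steps. Let $\mathcal G_t$ be generated by:

- all the $\xi_a$, the noise variables and the randomization of $\pi$;
- the first $t$ sampled pairs and their vectors;
- the projections $P_tz_l$ of all outliers.

Every observation and covariance column received so far is $\mathcal G_t$-measurable. Hence so is the next choice of $\pi$.

We claim that, given $\mathcal G_t$, the residuals $(I-P_t)z_l$ of the unsampled outliers are independent and uniform on spheres in $\mathcal E_t^\perp$. This holds for $t=0$. At the next step, if a new outlier is sampled, first reveal its residual. By independence this does not affect the others. In every case, the direction added to $\mathcal E_t$, if any, is now known. Reveal the component of each remaining residual along it. This leaves independent uniform vectors on spheres of one dimension less, which proves the claim.

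Each time $\pi$ samples a new outlier, let $u$ be its normalized residual, which is almost surely well defined. These vectors $u$ are orthonormal. By the claim, each satisfies $\mathbb E[\|P_{\mathcal R}u\|^2\mid\mathcal G_t]\le r/(d-n)$, where $P_{\mathcal R}$ is the projection onto $\mathcal R$. Let $\mathcal U$ be their span and put $\gamma^2=\sum_u\|P_{\mathcal R}u\|^2$. Then $\mathbb E\gamma^2\le\varepsilon$, and
$$|\langle y,y'\rangle|\le\gamma\|y\|\|y'\|\qquad\text{for all }y\in\mathcal R,\ y'\in\mathcal U.$$

*Step 2: the value of $\pi$.* Let $\mathcal F\subseteq\mathcal R$ be the span of the sampled core vectors, so that $\mathcal E_n=\mathcal F+\mathcal U$. Suppose $\gamma\le\frac12$. A unit vector $y+y'$ with $y\in\mathcal F$ and $y'\in\mathcal U$ has $\|y\|^2+\|y'\|^2\le2$. For a core vector $v$, it follows that $\langle v,y+y'\rangle^2\le2(\|P_{\mathcal F}v\|^2+\gamma^2)$. Hence
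$$\|P_nv\|^2\le2\|P_{\mathcal F}v\|^2+4\gamma^2,$$
and this inequality is trivial when $\gamma>\frac12$.

Suppose $n_c$ distinct core vectors of cluster $c$ have been sampled. Any other core vector $v$ of that cluster has
$$\|P_{\mathcal F}v\|^2=\frac{n_c\rho^4}{1-\rho^2+n_c\rho^2}\le n_c\rho^4 .$$
The average of $\|P_{\mathcal F}v\|^2$ over all core vectors is thus at most $n\rho^4/K+n/(Km)\le\frac k8(\rho^4+\varepsilon^2)$.

Noisy observations reveal no more than the projection $P_n\xi_a$, so $I-C_a\preceq P_n$. A task $i$ with vector $v$ therefore has $\mathbb E(\mu^n_{i,a})^2\le\mathbb E\|P_nv\|^2$. Using $\max_a\mu_a\le(\sum_a\mu_a^2)^{1/2}$ and Jensen's inequality, the average of $V_{kN}(\pi)$ over the outliers is at most
$$\Big(A\big[\tfrac k4(\rho^4+\varepsilon^2)+5\varepsilon\big]\Big)^{1/2}.$$
For small $\varepsilon$ this is below $\frac34\rho^2\sqrt{Ak}$. Values are nonnegative and $\mathbb P(\mathcal H)\ge\frac34$. So some instance in $\mathcal H$ has $V_{kN}(\pi)\le\rho^2\sqrt{Ak}$. Fix that instance.

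*Step 3: the value of REVI.* Consider any time before $N$ in a run of REVI, and write $\Delta_{c,j}$ for the gap of tool 1 at $v_{c,j}$. Sampling tool 1 at $z(c)$ gives a coefficient $\tilde\sigma$ at $v_{c,j}$ whose absolute value is at least that of
$$s_{c,j}=v_{c,j}^\top C_1z(c)/\sqrt2,$$
because $\sigma\le1$. The largest index is at least the average of the indices of these $K$ samples. For each of them, keep only the terms from the sample's own cluster. By convexity of $h$,
$$\mathbb E\max\mathrm{REVI}\ge\frac{1-\varepsilon}K\,h(\mathbb E\bar\Delta,\mathbb E\bar s),\tag{5}$$
where bars denote averages over $c$ and $j$.

The matrix $(Km)^{-1}\sum_{c,j}v_{c,j}v_{c,j}^\top$ has norm at most $(\rho^2+\varepsilon^2)/K$. Also $\Delta_{c,j}^2\le2\sum_a\langle v_{c,j},\bar\xi_a\rangle^2$. So (2) gives
$$(\mathbb E\bar\Delta)^2\le2N(\rho^2+\varepsilon^2)/K=(\rho^2+\varepsilon^2)/4 .$$

By (2) again, $\sum_cg_c^\top C_1g_c\ge K-N=\frac78K$. The average of $v_{c,j}$ over $j$ is within $\varepsilon$ of $\rho g_c$, and $z(c)$ is within $\varepsilon$ of $g_c$. Hence
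$$\bar s\ge(\tfrac78\rho-2\varepsilon)/\sqrt2 .$$

Sum (5) over the $N$ steps and use (1). The resulting lower bound on $V_N(\mathrm{REVI})$ tends, as $\varepsilon\to0$, to
$$\frac\rho8\,h\Big(\frac12,\frac7{8\sqrt2}\Big)>0.009\rho>\frac\rho{120}.$$

*Step 4: a fixed design.* Sample tool 1 at $z(1),\dots,z(N)$. At each core task of these $N$ clusters, the posterior mean of tool 1 has standard deviation at least $(\rho-\varepsilon)/\sqrt2$. The value is at least $(1-\varepsilon)(\rho-\varepsilon)/(16\sqrt\pi)$, which exceeds $\rho/120$ for small $\varepsilon$.

All the conditions on $\varepsilon$ depend only on $\rho$, $k$ and $A$, so $\varepsilon$ can be fixed before the construction. ∎

### D. Proof of Proposition 5.2

Call a task *touched* once it, or a task identical to it, has been sampled. An untouched task has all posterior means zero. A task's performances are independent of the history before it is first touched, and $\mathbb E\max_a\theta_{i,a}\le\sqrt A$. So the value of any policy is at most $\sqrt A$ times the expected weight of the touched tasks. An untouched group of identical tasks, of total weight $w$, has REVI index $w\phi(0)/\sqrt{1+\sigma^2}\ge0.28w$.

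(a) Let $s=\lceil24k\sqrt A\rceil\le25k\sqrt A$ and $M=Ns^2$. Place $N$ disjoint groups of $s$ identical tasks uniformly at random, and make everything else independent. Before each of its $N$ samples, REVI has an untouched group available. By (1), its value is at least $1/(4s)$.

The diagonal policy touches at most $kN+Ns\le M/2$ tasks. Given its history, the undiscovered groups are placed uniformly among the untouched tasks. Each sample therefore discovers a group with probability at most $2/s$, and touches at most three new tasks in expectation. Averaged over placements, the value of the policy is at most $3k\sqrt A/s^2\le1/(8s)$. Some placement gives a lead of at least $1/(8s)\ge1/(200k\sqrt A)$.

(b) Take one large group of identical tasks and $kN$ further independent tasks, each with twice the weight of a group member. Under NEVI or EVI, as long as the group is untouched, an untouched independent task has twice the index of any group member. Such a task is available at every step, so the group is never sampled. As the group grows, the values of NEVI and EVI tend to zero. The first sample of REVI gains at least $0.28$ in the limit. ∎

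### E. Proof of Theorem 5.3

Let $W$ be the maximum of $A-1$ independent standard normals. Its density is $f(x)=(A-1)\phi(x)\Phi(x)^{A-2}$, and $f_0=f(0)$ satisfies
$$0.79A2^{-A}\le f_0\le1.6A2^{-A}.$$
Put $K=160k$ and $\delta=1/(80kf_0)$. The assumption on $k$ gives $\delta\le1/A$.

Take $K$ blocks of $m$ tasks each, with equal weights and no noise. Each of tools $2,\dots,A$ is constant on each block, with independent standard normal values. Tool 1 is independent across tasks, with variance $\delta^2$. Let $W_b$ be the best of tools $2,\dots,A$ on block $b$. The budget is $N=(A-1)K+m$, and we let $m\to\infty$.

*Fixed designs.* Revealing tools $2,\dots,A$ for free can only raise the value. A task then contributes $\mathbb EW^+$, plus $\mathbb Eh(|W|,\delta)$ if tool 1 is sampled there. Since $\Phi(x)\le\frac12e^{|x|}$, we have $f(x)\le f_0e^{A|x|}$. Using $A\delta\le1$,
$$\mathbb Eh(|W|,\delta)\le2f_0\delta^2\int_0^\infty h(y,1)e^y\,dy\le2f_0\delta^2\,\mathbb E(e^Z-1-Z)\le2f_0\delta^2 .$$
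The design samples at most a fraction $kN/(Km)\to k/K$ of the tasks. So, uniformly over fixed designs, the value is at most
$$\mathbb EW^++\frac{2kf_0\delta^2}K+o(1)=\mathbb EW^++\frac\delta{40K}+o(1).$$

*REVI.* Let $\Theta$ be the largest absolute block value of tools $2,\dots,A$. Until tool 1 is sampled, each unobserved block value has index at least $h(\Theta,1)/K$. Every index of tool 1 is at most $\delta/(Km)$.

The event $h(\Theta,1)>\delta/m$ depends only on the block values and has probability tending to one. On this event, REVI first observes all $(A-1)K$ block values. The index of tool 1 at an unsampled task of block $b$ is then $h(|W_b|,\delta)/(Km)$. So REVI spends its last $m$ samples on the block with the smallest $|W_b|$. Off the event, its expected performance given the block values is at most $\Theta+\delta$ in absolute value. By dominated convergence,
$$V_N(\mathrm{REVI})\to\mathbb EW^++\frac1K\,\mathbb Eh\big(\min_b|W_b|,\delta\big).$$

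On $[0,1]$ we have $f\ge f_0/2$, so $\mathbb P(|W|\le\delta)\ge f_0\delta/2=1/K$. Hence
$$\mathbb Eh\big(\min_b|W_b|,\delta\big)\ge(1-e^{-1})\,h(1,1)\,\delta\ge\delta/20 .$$
In the limit, the lead over every fixed design is therefore at least
$$\frac\delta{40K}=\frac1{512000\,f_0k^2}\ge\frac{2^A}{819200\,Ak^2}.$$
Any sufficiently large $m$ gives the stated bound. ∎
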